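\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of claim. }}{\hfill$\diamond$\end{trivlist}}

\begin{document}

\begin{frontmatter}

\title{The Size of the $k$-aggregation Closure for Covering Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$-aggregation closure of a covering set in $\R^n$ is known to be a polyhedron. We ask how many facets it can have. We show that this number is bounded in terms of the integer hull when $k\ge 2^{n-1}$, but not when $n\ge4$ and $k\le 2^{n-1}-2n+1$. In the second range, rational covering polyhedra with the same integer points can have closures with arbitrarily many facets. We also show, for fixed $n\ge3$, that if the covering set omits at most $L$ nonnegative integer points, then the closure has $O(L^{n(n-1)/(n+1)})$ facets. This order is attained for $k=1$. For $2\le k\le 2^{n-2}$, the exponent cannot be lowered below $(n-1)(n-2)/n$.
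\end{abstract}

\end{frontmatter}

\section{Introduction}

A family of cutting-planes for an integer program is usually infinite. The first structural question about it is whether its \emph{closure}, the set of points satisfying all of its members, is a polyhedron. This is the case for the Chv\'atal--Gomory and split closures of a rational polyhedron \cite{Sch,CKS}. A theorem of this kind says that finitely many inequalities do the work of the whole family. It need not say how many, or what their number depends on. In this paper we study these two questions for the $k$-aggregation closure of a covering set.

\subsection{$k$-aggregation Closure}

A \emph{covering set} is a set $Q\subseteq\R^n_+$ defined by $x\ge0$ and any number of inequalities $\pi^\T x\ge\pi_0$ with $\pi\ge0$ and $\pi_0\ge 0$. We only consider nonempty ones. Equivalently, $Q$ is a nonempty closed convex subset of $\R^n_+$ with $Q+\R^n_+=Q$. Its \emph{integer hull} is $Q_I:=\conv(Q\cap\Z^n)$.

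\begin{definition}
Let $k\ge1$. A \textbf{$k$-aggregation} of $Q$ is the set of points of $\N^n$ that satisfy some $k$ linear inequalities valid for $Q$. The \textbf{$k$-aggregation closure} $\A_k(Q)$ is the intersection of the convex hulls of all $k$-aggregations of $Q$.
\end{definition}

Bodur et al.\ \cite{BDDMP} introduced this closure, and proved polyhedrality for packing and covering polyhedra with a fully dense matrix. Pashkovich et al.\ \cite{PPP} removed the density assumption. Del Pia et al.\ \cite{DGLZ} treated arbitrary packing sets, and Zhu \cite{Zhu} treated arbitrary covering sets. The last three papers rely on well-quasi-orders and give no bound on the number of facets. We are not aware of earlier work that determines how large this number can be.

The most natural strengthening of Zhu's theorem would bound the size of $\A_k(Q)$ in terms of the polyhedron $Q_I$ that it approximates. Our first theorem decides whether this is possible, for $n\ge 4$ and all but $2n-2$ values of $k$.

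\begin{theorem}\label{thm:hull}
\begin{enumerate}
\item[(a)] Let $n\ge2$ and $k\ge 2^{n-1}$. The covering sets in $\R^n$ with a given integer hull have only finitely many different $k$-aggregation closures, all of them polyhedra.
\item[(b)] Let $n\ge4$ and $1\le k\le 2^{n-1}-2n+1$. There are rational covering polyhedra $Q_1,Q_2,\dots\subseteq\R^n$, all with the same integer hull, such that $\A_k(Q_R)$ has at least $\sqrt R/9$ facets.
\end{enumerate}
\end{theorem}

The polyhedra in (b) omit infinitely many points of $\N^n$. The set $\N^n\setminus Q$ is finite exactly when $Q$ meets every coordinate axis, as it does in the dense case of \cite{BDDMP}. If this set has $L$ elements, then enumerating the possible vertices of the relaxations bounds the number of facets by $O(L^n)$. Our second theorem gives the exact order for $k=1$, and the exponent to within less than one for $2\le k\le2^{n-2}$.

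\begin{theorem}\label{thm:count}
Fix $n\ge3$. Let $f_k(L)$ be the largest number of facets of $\A_k(Q)$ over covering sets $Q\subseteq\R^n$ with $|\N^n\setminus Q|\le L$. As $L\to\infty$,
\begin{align*}
f_k(L)&=O\big(L^{n(n-1)/(n+1)}\big)&&\text{for every }k\ge1,\\
f_1(L)&=\Theta\big(L^{n(n-1)/(n+1)}\big),\\
f_k(L)&=\Omega\big(L^{(n-1)(n-2)/n}\big)&&\text{for }2\le k\le 2^{n-2}.
\end{align*}
The lower bounds are attained by sets defined by $x\ge0$, one second-order cone constraint and $k-1$ linear constraints, whose integer hulls have $O(1)$ facets.
\end{theorem}

Examples with the last property cannot exist for $k\ge2^n$, because then $\A_k(Q)=Q_I$ (Lemma~\ref{lem:doignon}).

Several ideas come from elsewhere. Fixing the integer hull and varying the relaxation is the viewpoint of the reverse Chv\'atal--Gomory rank \cite{CDDFG}. Cuts with a zero coefficient are also treated separately in \cite{PPP,Zhu}. Our use of midpoints to force many inequalities is a form of the hiding set argument \cite{KW}. Theorem~\ref{thm:count} rests on a variant of Andrews' theorem \cite{And} and on a theorem of B\'ar\'any and Larman \cite{BL}.

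Sect.~\ref{sec:hull} proves Theorem~\ref{thm:hull}, and Sect.~\ref{sec:count} proves Theorem~\ref{thm:count}.

\paragraph{Notation}
We write $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. The unit vectors are $e^j$, the all-ones vector is $\one$, and $\sigma(s)$ is the sum of the coordinates of $s$. Vector inequalities, including strict ones, hold in every coordinate. An \emph{up-set} is a set $U\subseteq\N^n$ with $U+\N^n=U$. Every $k$-aggregation is an up-set. By Dickson's lemma, a nonempty up-set has finitely many minimal points, so its convex hull is an integral covering polyhedron. Implied constants depend only on $n$.

\section{Closures with a Common Integer Hull}\label{sec:hull}

\subsection{Proof of Theorem~\ref{thm:hull}(a)}

Doignon's theorem \cite{Doi} states that if finitely many convex sets in $\R^d$ have no common integer point, then some $2^d$ or fewer of them have none.

\begin{lemma}\label{lem:doignon}
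Let $\pi^\T x\ge\pi_0$ be valid for $Q_I$. It is valid for $\A_k(Q)$ if $k\ge2^n$, and also if $k\ge2^{n-1}$ and $\pi$ has a zero entry.
\end{lemma}

\begin{proof}
We have $\pi\ge0$, and we may assume $\pi_0>0$. Suppose that $\pi_n=0$ and $k\ge 2^{n-1}$. Fix $\varepsilon>0$ and an integer $N\ge\pi_0/\varepsilon$, and let
\[
E=\{x\mid 0\le x\le N\one,\ x_n=N,\ \pi^\T x<\pi_0\}.
\]
Each of the finitely many integer points of $E$ violates some valid inequality of $Q$. By Doignon's theorem in the hyperplane $x_n=N$, some $k$-aggregation $U$ is disjoint from $E$.

If $z\in U$ had $(\pi+\varepsilon\one)^\T z<\pi_0$, then $z\le N\one$, and raising $z_n$ to $N$ would give a point of $U\cap E$. Hence $(\pi+\varepsilon\one)^\T x\ge\pi_0$ is valid for $\A_k(Q)$, and we let $\varepsilon\to0$. For $k\ge2^n$, use the same argument without the condition $x_n=N$.
\end{proof}

We regard up-sets as points of the compact product space $\{0,1\}^{\N^n}$.

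\begin{lemma}\label{lem:compact}
Let $\mathcal U$ be a closed family of nonempty up-sets. Suppose that $S\subseteq\R^n_+$ is contained in $\conv(U)+\R e^j$ for all $U\in\mathcal U$ and $j\in[n]$. Then there are only finitely many sets of the form $S\cap\conv(U)$ with $U\in\mathcal U$.
\end{lemma}

\begin{proof}
Fix $U\in\mathcal U$, and describe $\conv(U)$ by $x\ge0$ and finitely many covering inequalities. Those with a zero coefficient hold on $S$. The others are violated by only a finite set $D\subseteq\N^n$.

The up-sets $U'$ that contain the minimal points of $U$ and avoid $D$ form a neighbourhood of $U$. They satisfy $S\cap\conv(U')\subseteq\conv(U)\subseteq\conv(U')$. So $U\mapsto S\cap\conv(U)$ is locally constant on the compact set $\mathcal U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}(a)]
Let $P$ be the given integer hull. Let $\mathcal U$ consist of all up-sets containing $P\cap\Z^n$, and let $S=\R^n_+\cap\bigcap_j(P+\R e^j)$. By Lemma~\ref{lem:compact}, the polyhedra $S\cap\conv(U)$ with $U\in\mathcal U$ form a finite family that depends only on $P$.

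If $Q_I=P$, then every $k$-aggregation of $Q$ belongs to $\mathcal U$, and $\A_k(Q)\subseteq S$ by Lemma~\ref{lem:doignon}. Thus $\A_k(Q)$ is the intersection of a subfamily of this finite family.
\end{proof}

\begin{remark}
Letting $\varepsilon\to0$ in Lemma~\ref{lem:doignon} cannot be avoided. For $Q=\{x\in\R^2_+\mid x_1x_2\ge1\}$, the valid inequality $x_1+4x_2/N^2\ge4/N$ yields the cut $x_1+x_2/N\ge1$. So $x_1\ge1$ is valid for $\A_k(Q)$. Yet every $k$-aggregation contains $(0,N)$ for large $N$. Hence the cone generated by the cuts need not be closed, contrary to \cite[Proposition~3]{Zhu}.

The main theorem of \cite{Zhu} is nevertheless correct. Let $\mathcal U$ be any family of up-sets with a common point, and let $C$ be the intersection of their convex hulls. Suppose that $U$ is a limit of members of $\mathcal U$. An inequality with positive coefficients that is valid for $U$ excludes finitely many points of $\N^n$, so it is valid for some member. Hence $C\subseteq\conv(U)$, and we may assume that $\mathcal U$ is closed. The intersection $S$ of $\R^n_+$ with all the cylinders $\conv(U)+\R e^j$ is a polyhedron by induction on $n$. Lemma~\ref{lem:compact} now shows that $C$ is a polyhedron.
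\end{remark}

\subsection{Proof of Theorem~\ref{thm:hull}(b)}

From now on $r=n-1$, and points of $\R^n$ are written $(s,t)$ with $s\in\R^r$. By a \emph{face} we mean the vertex set of a face of the cube $[0,1]^r$. Fix a weight $\omega\ge1$. If the face $X$ fixes the coordinates in $I_0$ at $0$ and those in $I_1$ at $1$, we put
\[
\delta_X(s)=\sum_{j\in I_0}s_j+\omega\sum_{j\in I_1}(1-s_j).
\]
Both of our constructions use the next two observations.

\begin{observation}\label{obs:face}
The function $\delta_X$ vanishes on $X$ and is at least $1$ at all other vertices, so it is nonnegative on the cube. If $s\in\Z^r$ and the vertex of the cube nearest to $s$ lies in $X$, then $\delta_X(s)\le0$.
\end{observation}

\begin{observation}\label{obs:section}
Let $C\subseteq\R^n$ be a full-dimensional polyhedron with $N$ facets, and let $\lambda\mapsto s(\lambda)$ be affine. Where it is finite, $\min\{t\mid(s(\lambda),t)\in C\}$ is the maximum of at most $N$ affine functions of $\lambda$.
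\end{observation}

The plan is to split the cube into $k$ faces so that a useful $k$-aggregation must spend one inequality on each face. A single inequality then controls the first face, and there the closure has to follow a parabola. Call a vertex $c$ \emph{deep} if $c_2+\dots+c_r\ge2$.

\begin{lemma}\label{lem:partition}
Let $r\ge3$ and $1\le k\le2^r-2r-1$. Then $\{0,1\}^r$ can be partitioned into faces $X_1,\dots,X_k$, each containing a deep vertex, with $X_1=\{0,1\}^q\times\{0\}^{r-q}$ for some $q\ge3$.
\end{lemma}

\begin{proof}
Start with the whole cube and halve one face at a time. First halve the face containing the origin along the coordinates $r,r-1,\dots,4$. This leaves $\{0,1\}^3\times\{0\}^{r-3}$ and the faces $Y_j=\{c\mid c_j=1,\ c_i=0\ \forall i>j\}$ for $4\le j\le r$. Next split each $Y_j$ into edges parallel to $e^2$, and halve every edge with two deep ends.

The only vertices of $Y_j$ that are not deep are $e^j$ and $e^1+e^j$, and each shares its edge with a deep vertex. So in the end the first face has two deep vertices and every other face has one. There are $2^r-2r$ deep vertices, hence $2^r-2r-1$ faces in the end. Stop the process when there are $k$.
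\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}(b)]
Take the partition of Lemma~\ref{lem:partition}, noting that $2^r-2r-1=2^{n-1}-2n+1$. Let $F=\{0,e^1,\dots,e^r\}$. The face $X_1$ contains
\[
a=e^1+e^2,\qquad b=e^2+e^3,\qquad b'=e^1+e^2+e^3,
\]
and $b,b'$ are deep. Put $p(\lambda)=\lambda a+(1-\lambda)(b+b')/2$. Let $G$ be the convex hull of $F$, the point $p(2/3)$, and the midpoints of all pairs of distinct vertices of the cube. Then $p(\lambda)\in G$ for $0\le\lambda\le2/3$, and the only vertices of the cube in $G$ are those of $F$.

Let $\phi_1(s)=\sigma(s)-1$ and $\phi_2(s)=\sigma(s)-s_1-1$. For $\theta\in[0,1]$ define
\[
\psi_\theta=(2-\theta)\theta\,\phi_1+(2-\theta)(2-\theta/2)\,\phi_2 .
\]
The coefficient of $\phi_1$ is nonnegative, that of $\phi_2$ is at least $1$, and their sum is at most $4$. So $\psi_\theta\le0$ on $F$, and $\psi_\theta\le4r$ on the cube. From $\phi_1(p(\lambda))=(3-\lambda)/2$ and $\phi_2(p(\lambda))=1-\lambda$ we get
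\begin{equation}\label{eq:tangent}
\psi_\theta(p(\lambda))=(2-\lambda)^2-(\lambda-\theta)^2 .
\end{equation}

Set $M=8r$, and consider the open convex cone
\[
O=\{\zeta\in\R^r\mid\zeta<0,\ \zeta_2<M(\zeta_4+\dots+\zeta_r)\}.
\]
It contains a basis of $\Z^r$: extend a primitive vector of $O$ to a basis, and add a large multiple of it to the other members. Let $K$ be the cone generated by this basis. For $i\ge2$ the face $X_i$ avoids the origin, so it fixes some coordinate at $1$. We can therefore choose an integer $\omega$ so large that $\delta_{X_2},\dots,\delta_{X_k}$ are nondecreasing along every direction in $K$.

For an integer $R\ge1$, let $Q_R$ be the set of $(s,t)$ with $s\in G+K$, $t\ge0$ and
\begin{equation}\label{eq:rows}
t\ge R\big(\psi_\theta(s)-M\delta_{X_i}(s)\big)\qquad\forall i\in[k],\ \theta\in\{0,\tfrac1R,\dots,1\}.
\end{equation}

\begin{claim}
We have $Q_R+(K\times\R_+)=Q_R$ and $Q_R\cap\Z^n=((G+K)\cap\Z^r)\times\N$.
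\end{claim}
\begin{cpf}
A step $\zeta\in K$ lowers $\psi_\theta$ by at least $|\zeta_2|$. It raises $-M\delta_{X_1}(s)=-M(s_{q+1}+\dots+s_r)$ by at most $|\zeta_2|$, and it does not raise $-M\delta_{X_i}$ for $i\ge2$. This proves the first statement.

Now let $s=y+\zeta$ be integral, with $y\in G$ and $\zeta\in K$. We show that the right-hand sides of \eqref{eq:rows} are at most $0$. This is clear if $\zeta=0$, for then $s\in F$. Otherwise $s<\one$, so $s\le0$, and
\[
\psi_\theta(s)\le\phi_2(s)\le s_2-1\le-|\zeta_2|.
\]
Since $\delta_{X_i}(y)\ge0$, we also have $-M\delta_{X_i}(s)\le|\zeta_2|$ for every $i$.
\end{cpf}

There is an affine unimodular change of the variable $s$ whose linear part maps $K$ onto $\R^r_+$ and which carries the cube into $\R^r_+$. It turns the sets $Q_R$ into rational covering polyhedra with the same integer points. We keep working in the old coordinates. All that we need about the nonnegative integer points of the new coordinates is that they include $\{0,1\}^r\times\N$.

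Let $\varepsilon=1/(2r)$, and let $v$ be the barycentre of $e^2,\dots,e^r$. For $1/3\le\lambda\le2/3$, put $s(\lambda)=\varepsilon p(\lambda)+(1-\varepsilon)v$.

\begin{claim}\label{cl:deep}
For every deep vertex $c$, we have $s(\lambda)\in\conv(F\cup\{c\})$.
\end{claim}
\begin{cpf}
Write $s=s(\lambda)$, and let $\mu=\phi_1(s)/\phi_1(c)$. Here $\phi_1(s)=\varepsilon(3-\lambda)/2$ and $\phi_1(c)\ge1$. The coordinates of $s-\mu c$ sum to $1-\mu$, so it suffices to show that they are nonnegative. For $j\ge2$ we have $s_j\ge(1-\varepsilon)/(r-1)\ge2\varepsilon\ge\mu$. If $c_1=1$, then $\phi_1(c)\ge2$, so $\mu\le\varepsilon(3-\lambda)/4\le\varepsilon(1+\lambda)/2=s_1$.
\end{cpf}

Let $\varphi(\lambda)=\min\{t\mid(s(\lambda),t)\in\A_k(Q_R)\}$.

\begin{claim}\label{cl:parabola}
We have $|\varphi(\lambda)/\varepsilon-R(2-\lambda)^2|\le1$ for $1/3\le\lambda\le2/3$.
\end{claim}
\begin{cpf}
Fix $\theta$ and take the corresponding $k$ inequalities \eqref{eq:rows}. By Observation~\ref{obs:face}, they imply $t\ge R\psi_\theta(s)$ at every integer point. So this inequality is valid for $\A_k(Q_R)$. Since $\psi_\theta(v)=0$, the lower bound on $\varphi$ follows from \eqref{eq:tangent} with $|\theta-\lambda|\le1/R$.

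For the upper bound, consider any $k$-aggregation $U$. It contains $F\times\{0\}$. Each of its $k$ inequalities has the form $\tau t\ge\ell(s)$, with $\tau\ge0$ and $\ell$ affine. Say that the inequality \emph{serves} a vertex $c$ if $\ell(c)>0$.

If $c$ and $c'$ lie in different faces of the partition, then every $\delta_{X_i}$ is at least $1/2$ at their midpoint. As $\psi_\theta\le M/2$ there, we get $((c+c')/2,0)\in Q_R$. Hence each inequality serves vertices of at most one face.

\smallskip\noindent\textbf{Case 1}: some deep vertex $c$ is not served. Then $(c,0)\in U$, and $(s(\lambda),0)\in\conv(U)$ by Claim~\ref{cl:deep}.

\smallskip\noindent\textbf{Case 2}: every deep vertex is served. Each of the $k$ faces then needs its own inequality. So exactly one inequality $\tau t\ge\ell(s)$ serves vertices of $X_1$, and it serves both $b$ and $b'$. By \eqref{eq:tangent},
\begin{equation}\label{eq:curve}
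\big(p(\lambda'),R(2-\lambda')^2\big)\in Q_R\qquad\text{for }0\le\lambda'\le2/3 .
\end{equation}
Since $\ell(p(0))>0$, it follows that $\tau>0$, and we scale to $\tau=1$. The other inequalities hold on $X_1\times\N$. Thus $(c,\lceil\max\{\ell(c),0\}\rceil)\in U$ for $c\in\{a,b,b'\}$. Consequently $\conv(U)$ contains $(p(\lambda),t+1)$, where
\[
t=\lambda\max\{\ell(a),0\}+(1-\lambda)\ell(p(0))=\max\{\ell(p(\lambda)),\,(1-\lambda)\ell(p(0))\}.
\]
By \eqref{eq:curve}, $t\le R\max\{(2-\lambda)^2,4(1-\lambda)\}=R(2-\lambda)^2$. We now combine this point with $(v,0)\in\conv(U)$.

\smallskip
In both cases $\conv(U)$ contains $\big(s(\lambda),\varepsilon R(2-\lambda)^2+\varepsilon\big)$.
\end{cpf}

Suppose that $\varphi$ is affine on an interval of length $l$. Comparing its midpoint with its ends in Claim~\ref{cl:parabola} gives $Rl^2/4\le2$. So $\varphi$ has at least $\frac13\sqrt{R/8}\ge\sqrt R/9$ affine pieces, and Observation~\ref{obs:section} finishes the proof.
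\end{proof}

\section{Covering Sets that Omit Finitely Many Points}\label{sec:count}

Throughout this section $n\ge3$ is fixed. Theorem~\ref{thm:count} splits into the following two statements.

\begin{proposition}\label{prop:upper}
If $|\N^n\setminus Q|\le L$ with $L\ge1$, then $\A_k(Q)$ has $O(L^{n(n-1)/(n+1)})$ facets, for every $k$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $1\le k\le2^{n-2}$. Put $m=n$ if $k=1$, and $m=n-1$ otherwise. For every large integer $\rho$ there is a covering set $Q\subseteq\R^n$, defined by $x\ge0$, one second-order cone constraint and $k-1$ linear constraints, such that
\begin{enumerate}
\item[(i)] $|\N^n\setminus Q|=O(\rho)$, and $Q_I$ has $O(1)$ facets;
\item[(ii)] $\A_k(Q)$ has $\Omega(\rho^{m(m-1)/(m+1)})$ facets.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bounds, apply Proposition~\ref{prop:lower} with $\rho=\lfloor cL\rfloor$, where $c>0$ is a small constant depending on $n$.
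\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

We need Andrews' theorem in a form that mentions no lattice. This form is essentially contained in \cite{RSW}. We derive it from the following standard approximation theorem \cite{BI,GMR}. For $j\ge n+1$, every convex body $C\subseteq\R^n$ contains a polytope with at most $j$ vertices that misses only $O(j^{-2/(n-1)})\vol(C)$ of its volume.

\begin{lemma}\label{lem:andrews}
Let $W$ be the vertex set of a full-dimensional polytope in $\R^n$. Suppose that every $n$-simplex with vertices in $W$ has volume at least $\eta\vol(\conv W)$. Then $|W|=O(\eta^{-(n-1)/(n+1)})$.
\end{lemma}

\begin{proof}
Since $\eta\le1$, we may assume that $N=|W|$ is large. Apply the approximation theorem with $j=\lfloor N/(2n+2)\rfloor$. By Carath\'eodory's theorem, there is $W'\subseteq W$ with $|W'|\le N/2$ whose convex hull misses only a fraction $O(N^{-2/(n-1)})$ of the volume. In particular, this hull is full-dimensional.

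Add the other points of $W$ one at a time. Each lies beyond a facet of the current hull, so it adds at least one $n$-simplex with vertices in $W$. Hence $\eta N/2=O(N^{-2/(n-1)})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
There are only finitely many $k$-aggregations, because each contains $Q\cap\Z^n$. So every facet of $\A_k(Q)$ is defined either by some $x_j\ge0$, or by an inequality $\pi^\T x\ge1$ that also defines a facet of an integral polyhedron containing $Q_I$.

In the second case $\pi>0$, because $Q_I$ meets every axis. The hyperplane $\pi^\T x=1$ therefore contains $n$ linearly independent points of $\N^n$, and in particular $\pi\le\one$. The \emph{class} of $\pi$ is the vector $\beta$ of powers of two with $\beta_j\le1/\pi_j<2\beta_j$. Put $V_\beta=\beta_1\cdots\beta_n$.

\begin{claim}
The sum of $V_\beta$ over the classes that occur is at most $(2n)^nL$.
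\end{claim}
\begin{cpf}
The boxes $\prod_j[\beta_j/(2n),\beta_j/n)$ are pairwise disjoint and have volumes $V_\beta/(2n)^n$. If $x$ lies in the box of the class of $\pi$, then $\pi^\T\lfloor x\rfloor<1$, so $\lfloor x\rfloor\notin Q$. Hence all the boxes lie in a union of at most $L$ unit cubes.
\end{cpf}

\begin{claim}
The class $\beta$ contains $O(V_\beta^{n(n-1)/(n+1)})$ facets.
\end{claim}
\begin{cpf}
Let $W$ be the set of vectors $\pi$ in this class. They define distinct facets, so each is a vertex of $\conv(W)$. If $W$ is not full-dimensional, add points from $\{0,e^1/\beta_1,\dots,e^n/\beta_n\}$, each outside the current affine hull, until it is. All points remain vertices, and $\vol(\conv W)\le1/V_\beta$.

The integer points on a hyperplane $\pi^\T x=1$ of this class that lie in $\N^n$ belong to $\prod_j[0,2\beta_j]$. By Cramer's rule, the entries of $\pi$ have a common denominator of size at most $n!\,2^nV_\beta$. The same holds for the added points. Every $n$-simplex with vertices in $W$ thus has volume $\Omega(V_\beta^{-n-1})$. Apply Lemma~\ref{lem:andrews} with $\eta=\Omega(V_\beta^{-n})$.
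\end{cpf}

Finally, $\kappa=n(n-1)/(n+1)$ is at least $1$ for $n\ge3$. Hence $\sum_\beta V_\beta^\kappa\le(\sum_\beta V_\beta)^\kappa=O(L^\kappa)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Here the closure has to be computed exactly, since the facets that we count are created by rounding. We use the following result.

\begin{lemma}[B\'ar\'any and Larman \cite{BL}]\label{lem:BL}
For fixed $m\ge2$, the integer hull of the ball of radius $\rho$ centred at the origin of $\R^m$ has $\Theta(\rho^{m(m-1)/(m+1)})$ vertices as $\rho\to\infty$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We again split the cube $\{0,1\}^r$ into $k$ faces, now with weight $\omega=1$.
\begin{itemize}
\item If $k=1$, let $X_1=\{0,1\}^r$ and $\varepsilon=1$.
\item If $k\ge2$, let $X_1=\{c\mid c_r=0\}$ and $\varepsilon=1/2$. By repeated halving, partition $\{c\mid c_r=1\}$ into faces $X_2,\dots,X_k$.
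\end{itemize}
In both cases $X_1$ contains the points $v^j=e^j$ for $j<m$, and $v^m=0$.

Let $B$ be the symmetric $m\times m$ matrix with $B_{ij}=\min\{i,j\}$. Its inverse is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$, so $B$ is unimodular. Put
\[
H=\{h\in\R^m\mid\|Bh\|_2\le\rho\},\qquad R=3\rho,\qquad D=6m^2R,\qquad M=2D+3R .
\]
Then $H\subseteq[-R,R]^m$. For $h\in\R^m$ define
\[
g_h(s)=(h_m+2R)(1-\sigma(s))+\sum_{j<m}h_js_j .
\]
For $h\in H$, this function is nonincreasing in each variable and is at most $3R$ on $\R^r_+$. If $k\ge2$, then $g_h(e^r)=0$, so $g_h(s)\le0$ whenever $s\ge0$ and $s_r\ge1$.

Let $u=t-2M(n-\sigma(s))$. Define $Q$ as the set of $(s,t)\ge0$ that satisfy
\begin{align}
u&\ge g_h(s)-1-M\delta_{X_1}(s)&&\forall h\in H,\label{eq:main}\\
u&\ge-M\delta_{X_i}(s)&&\forall i\in\{2,\dots,k\}.\label{eq:side}
\end{align}
As $H$ is an ellipsoid, \eqref{eq:main} is a single second-order cone constraint. All coefficients of $s$ on the right-hand sides are at most $M$, so these are covering inequalities in $(s,t)$.

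For $s\ge0$, they all follow from $t\ge M(2n+1-\sigma(s))$. Hence $|\N^n\setminus Q|\le(2n+1)^nM=O(\rho)$. Every vertex of $Q_I$ has $\sigma(s)\le2n+1$, and there is at most one vertex for each $s$. This proves (i).

For the rest of the proof we use the coordinates $(s,u)$, which preserve the lattice. Over the cube, $u\ge-2M$ implies $t\ge0$.

\begin{claim}\label{cl:points}
The set $Q$ contains the following points:
\begin{enumerate}
\item[(1)] $(c,3R)$ for every vertex $c$, and also $(e^r,0)$ if $k\ge2$;
\item[(2)] $((c+c')/2,-D)$ for vertices $c,c'$ in different faces $X_i$;
\item[(3)] $(s,\max_{h\in H}g_h(s)-1)$ for $s\in\conv\{v^1,\dots,v^m\}$.
\end{enumerate}
\end{claim}
\begin{cpf}
The right-hand side of an inequality belonging to the face $X_i$ is at most $3R$ on $X_i$, and at most $-M$ at the other vertices. All right-hand sides are at most $0$ at $e^r$ when $k\ge2$. This gives (1) and (2). For (3), note also that $g_h(s)-1\ge-R-1\ge-M$ at these points.
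\end{cpf}

Let $\Sigma=\{B\nu\mid\nu\ge0,\ \sigma(B\nu)=1\}$. Every coordinate of $\mu\in\Sigma$ is at least $1/m^2$. Hence the point
\[
s(\mu)=\varepsilon\sum_{j=1}^m\mu_jv^j+(1-\varepsilon)e^r
\]
lies in $[\gamma,1-\gamma]^r$, where $\gamma=1/(2m^2)$. For every $w\in\R^m$ we have
\begin{equation}\label{eq:value}
g_w(s(\mu))=\varepsilon(\mu^\T w+2R\mu_m).
\end{equation}
Let $Z=\{z\in\Z^m\mid\|z\|_2<\rho\}$.

\begin{claim}\label{cl:exact}
For $\mu=B\nu\in\Sigma$, the least $u$ with $(s(\mu),u)\in\A_k(Q)$ equals
\[
\varphi(\mu):=\varepsilon\Big(\max_{z\in Z}\nu^\T z+2R\mu_m\Big).
\]
\end{claim}
\begin{cpf}
Let $z\in Z$. The integer vector $w=B^{-1}z$ is interior to $H$, so $h=w+\eta\one\in H$ for some $\eta>0$. Consider the $k$-aggregation given by \eqref{eq:main} for this $h$ and by \eqref{eq:side}.

At its points with $\delta_{X_1}(s)=0$, we have $u\ge g_w(s)-1+\eta$, and hence $u\ge g_w(s)$. Its other points occur only for $k\ge2$ and have $s_r\ge1$. There Observation~\ref{obs:face} and \eqref{eq:side} give $u\ge0\ge g_w(s)$. So $u\ge g_w(s)$ is valid for $\A_k(Q)$. By \eqref{eq:value}, the least $u$ is at least $\varphi(\mu)$.

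Conversely, let $U$ be any $k$-aggregation. Say that one of its inequalities \emph{serves} a vertex $c$ if $(c,-D)$ violates it. By Claim~\ref{cl:points}(2), each inequality serves vertices of at most one face.

\smallskip\noindent\textbf{Case 1}: some vertex $c$ is not served. Write $s(\mu)=\gamma c+(1-\gamma)s'$ with $s'$ in the cube. By Claim~\ref{cl:points}(1), $\conv(U)$ contains $(s(\mu),u)$ with $u=-\gamma D+3R=0\le\varphi(\mu)$.

\smallskip\noindent\textbf{Case 2}: every vertex is served. Then exactly one inequality serves vertices of $X_1$. By Claim~\ref{cl:points}(1) it involves $u$, so it can be written as $u\ge\ell(s)$.

Define $y\in\R^m$ by requiring $g_y(v^j)=\ell(v^j)+1$ for all $j$. By Claim~\ref{cl:points}(3), $\xi^\T y\le\max_{h\in H}\xi^\T h$ for all $\xi\ge0$. The separation theorem then gives $h\in H$ with $y\le h$.

Put $w=\lceil h\rceil-\one$. We have $g_w(v^j)\ge\ell(v^j)$ and $g_w(v^j)\ge-D$, so $(v^j,g_w(v^j))\in U$ for all $j$. If $k\ge2$, then also $(e^r,0)\in U$. Hence $(s(\mu),g_w(s(\mu)))\in\conv(U)$.

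It remains to show that $g_w(s(\mu))\le\varphi(\mu)$. Since $w<h$, we have $Bw<Bh$. So the positive part $z$ of $Bw$ satisfies $\|z\|_2<\rho$, that is, $z\in Z$. Thus $\mu^\T w=\nu^\T Bw\le\nu^\T z$, and \eqref{eq:value} applies.

\smallskip
In both cases $(s(\mu),\varphi(\mu))\in\conv(U)$.
\end{cpf}

Consider the points of $Z$ that uniquely maximize $\nu^\T z$ for some $\nu>0$. They give distinct affine functions on $\Sigma$, each equal to $\varphi$ on a relatively open set. Since $Z$ is invariant under sign changes, these points make up at least a fraction $2^{-m}$ of the vertices of $\conv(Z)$. Moreover, $\conv(Z)$ is the integer hull of the ball of radius $\sqrt{\rho^2-1}$. Claim~\ref{cl:exact}, Observation~\ref{obs:section} and Lemma~\ref{lem:BL} now give (ii).
\end{proof}

\section{Conclusion}

For $n\ge4$, the polyhedrality of the $k$-aggregation closure of covering sets can be made uniform in the integer hull only when $k$ is at least $2^{n-1}-O(n)$. For $n\ge3$ and sets that omit $L$ integer points, it can always be made quantitative, and our bound has the right order for $k=1$.

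Two questions remain open. The first is the exact threshold in Theorem~\ref{thm:hull}, where the values $2^{n-1}-2n+1<k<2^{n-1}$ are undecided. The second is the exact exponent in Theorem~\ref{thm:count} for $k\ge2$. For $2\le k\le2^{n-2}$ it lies between $n-3+2/n$ and $n-2+2/(n+1)$.

\end{document}
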